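# On Barycenter Recovery: Breakdown Point and Sharp Bias of Semi-Unbalanced Optimal Transport on Contaminated Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Semi-Unbalanced Optimal Transport (SUOT)-based barycenter relaxes each input measure through a Kullback–Leibler penalty of weight $\tau$. Its purpose is to recover the Wasserstein barycenter of clean distributions from contaminated ones. We determine when, and how accurately, it does so against arbitrary outliers. Its breakdown point is exactly $1/(1+e^{L/\tau})$, where $L$ is the optimal value on clean data. For fixed $\tau$ this is typically exponentially small in the dimension. For well-conditioned Gaussian inputs within distance $D$ of their barycenter and contamination level $\varepsilon$, the worst-case error away from breakdown has order
$$\frac{D}{1+\tau}+\varepsilon\sqrt{\tau\log(1/\varepsilon)}\;e^{\Theta(D^2/(1+\tau))},$$
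uniformly in the dimension and the number of inputs. With $\tau=D^2$ and a spectral constraint, the barycenter is minimax optimal for large $D$ under an average contamination budget. This guarantee extends to non-Gaussian measures satisfying Talagrand's inequality. Finally, when each input has contamination at most $\varepsilon$, keeping the relaxed marginals Gaussian lowers the error to order $\varepsilon\log(1/\varepsilon)$, independently of the dimension and of $D$.

## 1 Introduction

The Wasserstein barycenter [1] is a standard way to average probability distributions, but one remote outlier in one input can move it arbitrarily far. A common remedy is to let each input be modified at a Kullback–Leibler (KL) price. The result is the SUOT-based barycenter. It has discrete solvers [17] and neural solvers [12]. For Gaussian inputs, Nguyen, Le, Nguyen, Pham and Ho [19] gave closed forms and Riemannian algorithms.

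The goal of [19] is to recover the barycenter of clean Gaussians from contaminated ones. Its theorems concern inputs that are exactly Gaussian, and its evidence for robustness is a planar experiment. To our knowledge, no bound on the recovery error is known for any KL-relaxed barycenter.

The difficulty is that the relaxation favors whatever mass is cheap to transport. When the clean inputs differ from one another, outliers can be cheaper than the clean data, and the relaxation then increases their weight. A large $\tau$ prevents this but lets distant outliers in. This paper resolves the trade-off.

**Contributions.** The outliers are arbitrary throughout, and no constant depends on the dimension or the number of inputs.

1. We compute the breakdown point exactly, for arbitrary clean inputs (Theorem 1).
2. We give upper and lower bounds of matching form for the worst-case error, and deduce the optimal $\tau$ (Theorem 2).
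3. We show that the SUOT cost of a mixture is a soft minimum of the costs of its components, up to a dimension-free error. This yields a guarantee beyond Gaussians, together with a matching lower bound for all estimators (Theorem 3).
4. We show that the objective behind the hybrid algorithm of [19] has dimension-free error, within a logarithm of the best possible (Theorem 4). The two objectives of [19] agree on clean data but have very different robustness.

**Organization.** Section 2 collects background. Section 3 defines the contamination model and the estimators. Section 4 states the results, and Section 5 works out an example. Section 6 discusses related work and Section 7 concludes. All proofs are in the supplementary material.

## 2 Background

**Notations.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal G$ for the Gaussians, degenerate ones included. For $\rho\ge1$, $\mathcal G_\rho$ consists of the Gaussians whose covariance has spectrum in $[1/\rho,\rho]$. The identity matrix is $\mathsf{Id}$, and $|v|_M^2=v^\top Mv$. The KL divergence between Bernoulli laws is $\mathrm{kl}(s\|\varepsilon)$. Unless stated otherwise, $c,C>0$ depend only on $\rho$ and may change between lines, and $\asymp$ means equality up to such constants.

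### 2.1 Wasserstein barycenter

Let $W_2$ be the quadratic Wasserstein distance. Given weights $w_i>0$ with sum one, the barycenter $\beta^\star$ of $\alpha_1,\dots,\alpha_n$ minimizes $\sum_iw_iW_2^2(\alpha_i,\cdot)$. We denote the minimum by $V$.

The barycenter of nondegenerate Gaussians is unique and is a nondegenerate Gaussian. The optimal maps $T_i$ from it to the inputs are affine, have positive definite linear parts, and satisfy $\sum_iw_iT_i=\mathrm{id}$ [1].

### 2.2 Talagrand's inequality

A measure $\nu\in\mathcal P_2$ satisfies $T_2(\sigma^2)$ if
$$W_2^2(\mu,\nu)\le2\sigma^2\,\mathrm{KL}(\mu\|\nu)\quad\text{for all }\mu .\tag{1}$$
This holds for Gaussians with covariance at most $\sigma^2\mathsf{Id}$ [22] and for $\sigma^{-2}$-strongly log-concave measures [21]. We often use it as in Marton's argument [18]. If $Y\sim\nu$ and an event $E$ has probability $p$, then $\mathrm{Law}(Y\mid E)\le\nu/p$, so
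$$W_2^2\big(\mathrm{Law}(Y\mid E),\nu\big)\le2\sigma^2\log(1/p).\tag{2}$$

### 2.3 Semi-Unbalanced Optimal Transport

For any probability measure $\alpha$, any $\beta\in\mathcal P_2$ and $\tau>0$, let
$$S_\tau(\alpha,\beta)=\min_\mu\big\{W_2^2(\mu,\beta)+\tau\,\mathrm{KL}(\mu\|\alpha)\big\}.$$
The minimum is finite. It is attained because KL has weakly compact sublevel sets. By the triangle inequality, $\sqrt{S_\tau(\alpha,\cdot)}$ is $1$-Lipschitz for $W_2$. If $\alpha$ satisfies $T_2(\sigma^2)$, the triangle and Cauchy–Schwarz inequalities give the following form of a bound in [19]:
$$\frac{\tau}{\tau+2\sigma^2}\,W_2^2(\alpha,\beta)\le S_\tau(\alpha,\beta)\le W_2^2(\alpha,\beta).\tag{3}$$

## 3 SUOT-based Barycenter of Contaminated Measures

We observe
$$\tilde\alpha_i=(1-\varepsilon_i)\alpha_i+\varepsilon_iQ_i,\qquad i=1,\dots,n,$$
and wish to recover the barycenter $\beta^\star$ of the clean inputs $\alpha_i$. The $Q_i$ are arbitrary probability measures, with no assumption on moments or densities.

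Some restriction on the barycenter is necessary. If all $\tilde\alpha_i$ equal one measure in $\mathcal P_2$, the unrestricted minimizer is that measure, outliers included. As in the algorithms of [19], we optimize over Gaussians. The *SUOT-based barycenter* is
$$\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathcal G}\ \sum_iw_iS_\tau(\tilde\alpha_i,\beta).\tag{4}$$
The hybrid algorithm of [19] also keeps the relaxed marginals Gaussian. Accordingly, the *hybrid barycenter* $\check\beta$ is the $\beta$-component of a solution of
$$\min_{\beta,\mu_1,\dots,\mu_n\in\mathcal G}\ \sum_iw_i\big[W_2^2(\mu_i,\beta)+\tau\,\mathrm{KL}(\mu_i\|\tilde\alpha_i)\big].\tag{5}$$
Both problems have solutions (Appendix B). Our upper bounds apply to every solution.

We use two contamination budgets, with $\varepsilon<1/2$.

- The *uniform budget* requires $\varepsilon_i\le\varepsilon$ for all $i$.
- The *average budget* requires only $\varepsilon_i\le1/2$ and $\sum_iw_i\varepsilon_i\le\varepsilon$.

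The clean inputs have *spread* at most $D$ if $W_2(\alpha_i,\beta^\star)\le D$ for all $i$. Inputs whose means or variances differ by a constant in each coordinate have spread of order $\sqrt d$, so large $D$ is the high-dimensional regime.

## 4 Studies on Contaminated Gaussians

### 4.1 The breakdown point has a closed form

Let $L=\min_{\beta\in\mathcal G}\sum_iw_iS_\tau(\alpha_i,\beta)$ be the clean optimal value. An estimator *breaks down* if its values are unbounded in $W_2$ as the $Q_i$ vary.

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_n$ be arbitrary probability measures and $\varepsilon_i\in[0,1)$. The SUOT-based barycenter breaks down if*
$$\prod_i\Big(\frac{\varepsilon_i}{1-\varepsilon_i}\Big)^{w_i}>e^{-L/\tau},$$
*and does not break down if the opposite strict inequality holds. In particular, for a common contamination level its breakdown point is*
$$\varepsilon^\star=\frac1{1+e^{L/\tau}}.$$
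*If $\alpha_i\in\mathcal G_\rho$, the same statements hold for the hybrid barycenter, and $V/(\tau+2\rho)\le L/\tau\le V/\tau$.*

The proof is in Appendix B. One uncontaminated input prevents breakdown, however heavily the others are contaminated. If all inputs are contaminated, a fraction $e^{-V/(\tau+2\rho)}$ of outliers is enough to cause it. The outliers in the proof can be centered Gaussians.

### 4.2 Sharp bounds on the recovery error

Fix $d\ge1$. Let $R(\tau)$ be the supremum of $W_2(\hat\beta,\beta^\star)$ over $n$, the weights, clean inputs in $\mathcal G_\rho$ of spread at most $D$, all contaminations within the budget, and all solutions of (4). Put
$$\lambda=\log\frac1\varepsilon,\qquad \chi=\frac{D^2}{1+\tau}.$$

**Theorem 2.** *Let $\rho\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $\rho$, such that the following holds under either budget, for all $d\ge1$, $D\ge1$, $\tau>0$ and $\varepsilon\le\varepsilon_0$.*

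*(a) If $\chi\le c\lambda$, then*
$$R(\tau)\le C\Big(\frac D{1+\tau}+\varepsilon\sqrt{\tau\lambda}\,e^{C\chi}\Big).$$

*(b) For every $\tau$,*
$$R(\tau)\ge c\Big(\frac D{1+\tau}+\varepsilon\sqrt{\tau\lambda}\,e^{c\chi}\Big),$$
*and $R(\tau)=\infty$ if $\chi\ge2\lambda$.*

*(c) Consequently,*
$$\inf_{\tau>0}R(\tau)\asymp\varepsilon\sqrt\lambda\,D+(\varepsilon^2\lambda D)^{1/3},$$
*and this order is attained at $\tau=D^2+\big(D^2/(\varepsilon^2\lambda)\big)^{1/3}$.*

The proof is in Appendix C. Each part of the formula has its own cause.

- The term $D/(1+\tau)$ is the bias of the relaxation on clean data.
- The factor $\sqrt\tau$ is the distance up to which outliers are retained.
- The factor $\sqrt\lambda$ appears because outliers are matched with the tail of $\hat\beta$ and inflate its variance.
- The exponential is the factor by which the relaxation amplifies outliers that are cheaper than the clean data.

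**Remark 1.** For $\tau\ge D^2$, comparing optimal values gives a contamination term of order $\sqrt{\varepsilon\tau}$ at best. To obtain a bound nearly linear in $\varepsilon$, we build a competitor that keeps the outliers used by $\hat\beta$ and rematches only the inliers.

### 4.3 Mixtures, non-Gaussian measures and minimax optimality

The closed form of [19] does not apply to a contaminated Gaussian. The next result replaces it.

**Proposition 1.** *Let $\beta$ satisfy $T_2(\sigma^2)$, and let $\alpha=\sum_{k=1}^mp_k\nu_k$ be a mixture of arbitrary probability measures. Put*
$$F=-\tau\log\sum_kp_k\,e^{-S_\tau(\nu_k,\beta)/\tau}.$$
*Then $0\le\sqrt F-\sqrt{S_\tau(\alpha,\beta)}\le\sigma\sqrt{2\log m}$.*

When $\beta$ and the components are Gaussian, $F$ is explicit. The proposition uses only concentration, so it also yields a guarantee beyond Gaussians.

**Theorem 3.** *(a) Let $\mathcal B$ be a family of measures containing $\beta^\star$. Suppose that the clean inputs have spread at most $D$, and that they and all members of $\mathcal B$ satisfy $T_2(\sigma^2)$ with $\sigma\le D$. Suppose also that, for some $\kappa>0$,*
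$$\sum_iw_iW_2^2(\alpha_i,\beta)-V\ge\kappa\,W_2^2(\beta,\beta^\star)\qquad(\beta\in\mathcal B).\tag{6}$$
*Take $\tau=D^2$ and put $\Gamma^2=\min_iS_\tau(Q_i,\beta^\star)$. Under the average budget with $\varepsilon\le\varepsilon_0$, every minimizer $\hat\beta$ of $\sum_iw_iS_\tau(\tilde\alpha_i,\cdot)$ over $\mathcal B$ satisfies*
$$W_2(\hat\beta,\beta^\star)\le C\Big(\frac{\varepsilon D}{\kappa}\,e^{-\Gamma^2/(4D^2)}+\sqrt{\frac{\sigma D}{\kappa}}\Big).$$
*Here $C$ and $\varepsilon_0$ are absolute constants.*

*(b) Under the average budget, every estimator has worst-case error at least $2\varepsilon D$, even for Gaussian inputs with identity covariance and spread at most $D$.*

The proofs are in Appendix D. Condition (6) is the variance inequality. It holds when the optimal maps from $\beta^\star$ are gradients of $\kappa$-strongly convex functions that average to $|y|^2/2$ [7]. The factor containing $\Gamma$ shows that remote outliers have exponentially small influence, which is the behavior observed in the experiment of [19].

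For inputs in $\mathcal G_\rho$ we may take $\mathcal B=\mathcal G_\rho$, the spectral constraint assumed in the convergence theorems of [19]. Lemmas 4 and 5 give $\beta^\star\in\mathcal G_\rho$ and $\kappa=1/\rho$. The error is then $O(\varepsilon D+\sqrt D)$, which is **minimax optimal up to a constant once $D\ge\varepsilon^{-2}$**. Without the spectral constraint, Theorem 2(c) shows that the loss in this regime is exactly of order $\sqrt\lambda$.

### 4.4 The hybrid barycenter has dimension-free error

Under the uniform budget, the lower bound of Theorem 3(b) no longer applies. Theorem 2 nevertheless shows that (4) has error at least $c\varepsilon D$ for every $\tau$. The hybrid objective removes the factor $D$.

Define $\check R(\tau)$ like $R(\tau)$, using solutions of (5) and the uniform budget.

**Theorem 4.** *Let $\rho\ge2$. There are $C_0,\varepsilon_0>0$, depending only on $\rho$, such that for all $d\ge1$, $D\ge1$, $\varepsilon\le\varepsilon_0$ and $\tau\ge C_0D^2$,*
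$$\check R(\tau)\asymp\varepsilon\log\frac1\varepsilon+\frac D\tau .$$

The proof is in Appendix E. Here a large $\tau$ costs nothing. Every $\tau\ge C_0D^2+D/\varepsilon$ gives error $O(\varepsilon\log(1/\varepsilon))$, and the breakdown point tends to $1/2$ as $\tau\to\infty$. No estimator does better than $c\varepsilon$, because two Gaussians at total variation distance $\varepsilon/(1-\varepsilon)$ have a common contamination [5].

The reason for the difference is that a free relaxed marginal can place a small mass on outliers at distance $\sqrt\tau$, while a Gaussian one cannot.

## 5 A Numerical Example

Take two equally weighted inputs $\mathcal N(\pm\frac12\mathbf 1,\mathsf{Id})$ in $\mathbb R^d$. Then $V=D^2=d/4$. Translating the inputs towards the origin attains the lower bound in (3), so $L=\tau V/(\tau+2)$. Theorem 1 gives the following breakdown points.

| | $d=2$ | $d=100$ | $d=1000$ |
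|---|---|---|---|
| $\tau=1$ | $0.46$ | $2.4\times10^{-4}$ | $6.4\times10^{-37}$ |
| $\tau=10$ | $0.49$ | $0.11$ | $9.0\times10^{-10}$ |
| $\tau=100$ | $0.50$ | $0.44$ | $0.079$ |
| $\tau=D^2$ | $0.45$ | $0.28$ | $0.27$ |

A planar experiment cannot distinguish these choices of $\tau$ by their breakdown points. In dimension $1000$ they differ by more than $35$ orders of magnitude.

## 6 Related work

The KL-relaxed barycenter was introduced in [17] and developed in [12, 19], with an emphasis on computation. Yang and Zhang [23] study a two-sided version with Gaussian inputs, including its large-penalty expansion and the attenuation of remote inputs.

Earlier robustness results for KL relaxation concern the value of the loss. Fatras et al. [11] show that the unbalanced cost stays bounded when an outlier is added. Jacobs et al. [14] fit a parametric model to one contaminated distribution using $S_\tau$. They prove that the true parameter nearly minimizes the loss, and select the penalty by a heuristic. For one Gaussian input, $L=0$ and Theorem 1 gives breakdown point $1/2$. The exponential amplification therefore does not appear in that setting.

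Other robust barycenters truncate the ground cost [6] or replace it by Huber's loss [4]. The latter has breakdown point essentially $1/2$ when entire inputs are replaced. Partial transport gives minimax rates for estimating a single distribution [20].

Our results have analogues in robust statistics. Data-dependent breakdown points are known for redescending M-estimators [13], and the gap between errors $\varepsilon$ and $\varepsilon\sqrt d$ is familiar from mean estimation [16]. Under the uniform budget, estimating each input separately [10] and applying Lemma 5(b) gives error $O(\varepsilon)$. Theorem 4 shows that the transport objective itself comes within a logarithm of this.

Among our tools, splitting a coupling by mixture labels is close to the construction in [8]. Lemma 4 recasts the Gaussian solution of [19] in terms of potentials. Its case $\tau=\infty$ and the variance inequality are known [1, 2, 7].

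## 7 Conclusion

KL relaxation gives a breakdown point bounded away from zero only if $1+\tau$ is at least of the order of the Wasserstein variance of the clean inputs. At $\tau=D^2$, with a spectral constraint, it is minimax optimal for large spread under an average budget. Under a uniform budget, keeping the relaxed marginals Gaussian makes the error dimension-free.

Our results concern population distributions and global minimizers. We do not give sample complexity bounds or algorithms for contaminated inputs. We also have not matched the two constants in the exponent of Theorem 2 or optimized the dependence on $\rho$.

---

# Supplementary Materials

Appendix A contains shared lemmas. Appendices B and C prove Theorems 1 and 2. Appendix D proves Proposition 1 and Theorem 3, and Appendix E proves Theorem 4. We write $\omega(s)=s\log(e/s)$, which is increasing and concave on $[0,1]$. Terms weighted by a zero probability are omitted.

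## A Auxiliary Lemmas

**Lemma 1.** *For $\alpha=\sum_kp_k\nu_k$,*
$$S_\tau(\alpha,\beta)=\min\Big\{\mathbb E|X-Y|^2+\tau\sum_ks_k\Big[\log\frac{s_k}{p_k}+\mathrm{KL}\big(\mathrm{Law}(X\mid J=k)\,\|\,\nu_k\big)\Big]\Big\},$$
*where the minimum is over random triples $(X,Y,J)$ with $Y\sim\beta$, and $s_k=\mathbb P(J=k)$.*

*Proof.* The sum is the KL divergence of the law of $(X,J)$ from $p_k\nu_k(dx)$. It is at least $\mathrm{KL}(\mathrm{Law}(X)\|\alpha)$. Equality holds when, given $(X,Y)$, the label is drawn with probabilities $p_k\frac{d\nu_k}{d\alpha}(X)$. ∎

We call such a triple a *labelled coupling*. For $\tilde\alpha_i$, we denote the inlier and outlier events by $I$ and $O$. We put $s=\mathbb P(O)$ and write $\beta^I,\beta^O$ for the conditional laws of $Y$. An optimal labelled coupling satisfies
$$(1-s)S_\tau(\alpha_i,\beta^I)+\tau\,\mathrm{kl}(s\|\varepsilon_i)\le S_\tau(\tilde\alpha_i,\beta)\le S_\tau(\alpha_i,\beta)+\tau\log\frac1{1-\varepsilon_i}.\tag{7}$$
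The first inequality drops nonnegative terms, and the second uses a competitor with $O=\emptyset$.

**Lemma 2.** *Let $\nu\in\mathcal G_\rho$, $Y\sim\beta\in\mathcal G$ and $W=W_2(\nu,\beta)$. Let $O$ be an event of probability $s$, with complement $I$. Then*
$$(1-s)W_2^2(\nu,\beta^I)\ge(\tfrac12-5s)W^2-4\rho s,\qquad sW_2^2(\nu,\beta^O)\le C\omega(s)(1+W^2).$$

*Proof.* Every one-dimensional projection of $\beta$ has standard deviation at most $\sigma=\sqrt\rho+W$. By (2),
$$(1-s)W_2^2(\beta,\beta^I)\le2\sigma^2s,\qquad W_2^2(\beta,\beta^O)\le2\sigma^2\log(1/s).$$
Apply the triangle inequality and $\sigma^2\le2\rho+2W^2$. ∎

**Lemma 3.** *Let $Y\sim\nu\in\mathcal G$. Let $q$ be a polynomial of degree at most two, and write $\|q\|=\|q\|_{L^2(\nu)}$. The following hold with absolute constants.*

*(a) $\|q\|_{L^r(\nu)}\le r\|q\|$ for $r\ge2$, $\ \|q\|\le C\|q\|_{L^1(\nu)}$, and $\int e^{c|q|/\|q\|}d\nu\le2$.*

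*(b) If $\mathbb P(O)=s$, then $\mathbb E\mathbf 1_O|q(Y)|\le C\omega(s)\,\mathbb E|q(Y)|$.*

*(c) If $\int q\,d\nu=0$ and $k=\mathrm{KL}(\zeta\|\nu)$, then $|\int q\,d\zeta|\le C\|q\|(\sqrt k+k)$.*

*Proof.* Part (a) consists of standard consequences of Gaussian hypercontractivity [15, Chapters 5–6]. For the rest, use $\int f\,d\zeta\le\mathrm{KL}(\zeta\|\nu)+\log\int e^fd\nu$.

For (b), take $\zeta=\mathrm{Law}(Y\mid O)$ and $f=c|q|/\|q\|$. For (c), part (a) gives $\log\int e^{tq}d\nu\le Ct^2\|q\|^2$ when $|t|\le c/\|q\|$. Take $f=\pm tq$ with $t=c\min(1,\sqrt k)/\|q\|$. ∎

In the next lemma, $\tau=\infty$ stands for the Wasserstein problem, with $\beta_\infty=\beta^\star$ and $\mu_i=\alpha_i$.

**Lemma 4.** *Let $\alpha_i\in\mathcal G_\rho$ and $\tau\in(0,\infty]$. There are $\beta_\tau\in\mathcal G_\rho$ and affine maps $T_i$ with symmetric linear parts $M_i$ such that*
$$\sum_iw_iT_i=\mathrm{id},\qquad \rho^{-1}\mathsf{Id}\preceq M_i\preceq\rho\,\mathsf{Id}.$$
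*There are quadratic polynomials $\varphi_i,\psi_i$, with $\nabla\varphi_i(x)=2(x-T_i^{-1}x)$ and $\nabla\psi_i(y)=2(y-T_iy)$, such that*
$$|x-y|^2=|T_i^{-1}x-y|_{M_i}^2+\varphi_i(x)+\psi_i(y).\tag{8}$$
*The function $\sum_iw_i\psi_i$ is constant. If $\tau<\infty$ and $\mu_i=(T_i)_\#\beta_\tau$, then*
$$\varphi_i=-\tau\log\frac{d\mu_i}{d\alpha_i},\qquad\int\psi_i\,d\beta_\tau=S_\tau(\alpha_i,\beta_\tau),\qquad\sum_iw_i\psi_i\equiv L .$$
*In this case $\mu_i$ attains $S_\tau(\alpha_i,\beta_\tau)$, and $\beta_\tau$ solves both (4) and (5) on clean data.*

*Proof.* For $\tau<\infty$, let $(\beta_\tau,\mu_i)$ solve (5) on clean data. A solution exists because the KL terms confine the $\mu_i$ to compact sets of nondegenerate Gaussians. For every $\tau$, the measure $\beta_\tau$ is the Wasserstein barycenter of the $\mu_i$. Let $T_i$ be the optimal maps, so that $\sum_iw_iT_i=\mathrm{id}$.

The gradients of $|x-y|^2-|T_i^{-1}x-y|^2_{M_i}$ in $x$ and $y$ are $2(x-T_i^{-1}x)$ and $2(y-T_iy)$. This proves (8) and shows that $\sum_iw_i\psi_i$ is constant.

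For $\tau<\infty$, perturb $\mu_i$ to $(\mathrm{id}+tv)_\#\mu_i$ with $v$ affine. Minimality gives
$$\int\Big\langle\nabla\varphi_i+\tau\nabla\log\frac{d\mu_i}{d\alpha_i},\,v\Big\rangle d\mu_i=0 .$$
The first vector field is itself affine, so it vanishes. We normalize $\varphi_i$ accordingly. For any coupling $(X,Y)$ of measures $\nu,\beta\in\mathcal P_2$, identity (8) now gives
$$\mathbb E|X-Y|^2+\tau\mathrm{KL}(\nu\|\alpha_i)=\int\psi_i\,d\beta+\mathbb E|T_i^{-1}X-Y|_{M_i}^2+\tau\mathrm{KL}(\nu\|\mu_i).$$
Thus $S_\tau(\alpha_i,\beta)\ge\int\psi_i\,d\beta$, with equality at $\beta=\beta_\tau$, $\nu=\mu_i$. This proves the claims about optimal values.

It remains to prove the spectral bounds. Let $A_i$ and $\Sigma$ be the covariances of $\alpha_i$ and $\beta_\tau$, and put $\theta=2/\tau$. The linear part of the stationarity equation is
$$\theta(M_i^2-M_i)+M_iA_i^{-1}M_i=\Sigma^{-1}.\tag{9}$$
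This also holds for $\tau=\infty$, where it says $M_i\Sigma M_i=A_i$. With $a=\theta+\rho$, it implies
$$(\theta+\rho^{-1})M_i^2-\theta M_i\preceq\Sigma^{-1}\preceq aM_i^2-\theta M_i .$$
Averaging the left inequality and using $\sum_iw_iM_i^2\succeq\mathsf{Id}$ gives $\Sigma^{-1}\succeq\rho^{-1}\mathsf{Id}$.

The right inequality forces $M_i\succ(\theta/a)\mathsf{Id}$. Completing the square and using operator monotonicity of the square root, we get
$$M_i\succeq\frac\theta{2a}\mathsf{Id}+\Big(\frac{\Sigma^{-1}}a+\frac{\theta^2}{4a^2}\mathsf{Id}\Big)^{1/2}.$$
Averaging replaces the left side by $\mathsf{Id}$ and gives $\Sigma^{-1}\preceq\rho\,\mathsf{Id}$.

Finally, test (9) on a unit eigenvector of $M_i$ with eigenvalue $m$. If $m\ge1$, then $m^2/\rho\le\rho$. If $m\le1$, then $m^2\rho\ge1/\rho$. ∎

**Lemma 5.** *Let $\alpha_i\in\mathcal G_\rho$ have spread at most $D$.*

*(a) Inequality (6) holds on $\mathcal P_2$ with $\kappa=1/\rho$.*

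*(b) If $\beta'$ is the Wasserstein barycenter of Gaussians $\nu_i$, then $W_2^2(\beta',\beta^\star)\le4\rho^2\sum_iw_iW_2^2(\nu_i,\alpha_i)$.*

*(c) $L\le C\tau D^2/(1+\tau)$ and $W_2(\beta_\tau,\beta^\star)\le CD/(1+\tau)$.*

*Proof.* Use (8) at $\tau=\infty$. Let $W_M$ be the Wasserstein distance for the norm $|\cdot|_M$, and put $\zeta_i=(T_i^{-1})_\#\nu_i$. Up to a term independent of $\beta$, the sum $\sum_iw_iW_2^2(\nu_i,\beta)$ equals $\sum_iw_iW^2_{M_i}(\zeta_i,\beta)$. Taking $\nu_i=\alpha_i$ proves (a). In general, the triangle inequality and minimality of $\beta'$ give
$$\sum_iw_iW_{M_i}^2(\beta',\beta^\star)\le4\sum_iw_iW^2_{M_i}(\zeta_i,\beta^\star)\le4\rho\sum_iw_iW_2^2(\nu_i,\alpha_i),$$
which proves (b).

For (c) with $\tau\ge1$, we have $L\le V\le D^2$. Inequality (1), the Gaussian logarithmic Sobolev inequality and Lemma 4 give
$$W_2^2(\mu_i,\alpha_i)\le\rho^2\int\Big|\nabla\log\frac{d\mu_i}{d\alpha_i}\Big|^2d\mu_i=\frac{4\rho^2}{\tau^2}W_2^2(\mu_i,\beta_\tau).$$
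The weighted sum is at most $4\rho^2L/\tau^2$, and (b) applies.

For $\tau\le1$, note that two members of $\mathcal G_\rho$ have covariances at Frobenius distance at most $2\sqrt\rho\,W_2$. The Gaussian KL formula therefore gives $\mathrm{KL}\le CW_2^2$ on $\mathcal G_\rho$. Hence $L\le\tau\sum_iw_i\mathrm{KL}(\beta^\star\|\alpha_i)\le C\tau D^2$. By (3), some $i$ satisfies $W_2(\alpha_i,\beta_\tau)\le CD$, which finishes the proof. ∎

## B Proof for Theorem 1

We use two elementary facts. First, if $\beta_k\in\mathcal G$ tends to infinity in $W_2$, then $\beta_k(B)\to0$ for every ball $B$. Indeed, along subsequences, either the largest variance diverges, or it stays bounded and the mean diverges. Second, data processing gives
$$\mu(A)\log\frac1{\nu(A)}\le\mathrm{KL}(\mu\|\nu)+\log2.\tag{10}$$

These facts show that the continuous objective (4) is coercive, so it has a minimizer. For (5), the KL terms are lower semicontinuous with tight sublevel sets, and tight sets of Gaussians are relatively compact in $W_2$. So (5) also has a minimizer.

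Put
$$v_0=L+\tau\sum_iw_i\log\frac1{1-\varepsilon_i},\qquad v_1=\tau\sum_iw_i\log\frac1{\varepsilon_i}.$$
We must show that breakdown occurs if $v_1<v_0$ and does not occur if $v_0<v_1$. By (7), the optimal value of (4) is always at most $v_0$. Hence the transport terms and the probability-weighted KL terms of the optimal labelled couplings are bounded uniformly in the $Q_i$.

**Case $v_0<v_1$.** Suppose that minimizers $\beta_k$ tend to infinity along some sequence of contaminations. Fix $i$. Since $\mathbb E|X-Y|^2$ is bounded, $\mathbb P(X\in B)\to0$ for every ball $B$. By (10) with reference measure $\alpha_i$, the probability $\mathbb P(I,\,X\notin B)$ is uniformly small when $B$ is large. Thus $s_i\to1$ for every $i$. By (7), the lower limit of the optimal values is at least $v_1$, a contradiction.

**Case $v_1<v_0$.** Let every $Q_i$ equal $Q^k=\mathcal N(0,k\,\mathsf{Id})$. The choice $\beta=\mu_i=Q^k$ shows that the optimal value is at most $v_1$.

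Suppose that a subsequence of minimizers $\beta_k$ converges to some $\beta\in\mathcal G$. The variables $X$ are then tight. Since $Q^k(B)\to0$, (10) gives $\mathbb P(O,\,X\in B)\to0$ for every ball. Thus $s_i\to0$, and (2) gives $W_2(\beta_k^{I},\beta)\to0$. By (7), the lower limit of the optimal values is at least
$$\sum_iw_iS_\tau(\alpha_i,\beta)+\tau\sum_iw_i\log\frac1{1-\varepsilon_i}\ge v_0 .$$
This is a contradiction, so the minimizers tend to infinity.

For inputs in $\mathcal G_\rho$, the competitors giving the bounds $v_0$ and $v_1$ have Gaussian relaxed marginals. A hybrid minimizer therefore satisfies the same two bounds on objective (4), and the argument applies unchanged. The bounds on $L/\tau$ follow from (3). ∎

## C Proof for Theorem 2

The uniform budget implies the average budget. We prove (a) under the average budget and (b) under the uniform one.

### C.1 Upper bound

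We will fix a small $s_0$ and a large $\tau_0$ in terms of $\rho$. The constants $c$ and $\varepsilon_0$ in the theorem are chosen afterwards.

For each $i$, take an optimal labelled coupling $(X,Y,O)$ for $S_\tau(\tilde\alpha_i,\hat\beta)$. Put $s_i=\mathbb P(O)$ and $u_i=\mathbb E\mathbf 1_O|X-Y|^2$, and let $\bar s,\bar u$ be their weighted averages. We drop the index $i$ when it is fixed.

**Step 1: the outlier share is small.** By (7), the optimal value is at most $L+2\tau\varepsilon$. The bound $\mathrm{kl}(s\|\varepsilon_i)\ge s\log\frac s{e\varepsilon_i}$ and the log-sum inequality give
$$\sum_iw_i\,\mathrm{kl}(s_i\|\varepsilon_i)\ge\bar s\log\frac{\bar s}{e\varepsilon}=\bar s\lambda-\omega(\bar s).\tag{11}$$
Together with Lemma 5(c), this yields $\bar s\le(C\chi+2)/\lambda$. Hence $\bar s\le s_0$ if $c$ and $\varepsilon_0$ are small.

**Step 2: the case $\tau\le\tau_0$.** The optimal value is at most $C\tau D^2$. By (7), (3) and the triangle inequality,
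$$\sum_iw_i(1-s_i)W_2^2(\beta^\star,\hat\beta^{I_i})\le CD^2 .$$
Lemma 2 with $s_0\le1/20$ gives $W_2(\hat\beta,\beta^\star)\le CD$, which suffices in this range.

From now on, $\tau\ge\tau_0\ge1$. By Lemma 5(c), it remains to bound $W=W_2(\hat\beta,\beta_\tau)$.

**Step 3: decomposition of the cost.** Use the objects of Lemma 4, and put
$$Z=T^{-1}X,\qquad K=(1-s)\,\mathrm{KL}\big(\mathrm{Law}(Z\mid I)\,\|\,\beta_\tau\big).$$
Applying (8) on $I$ shows that any labelled coupling with $Y\sim\beta$ has cost $\int\psi\,d\beta+\mathsf{In}+\mathsf{Out}+\mathsf{Pen}$, where
$$\begin{aligned}
\mathsf{In}&=\mathbb E\mathbf 1_I|Z-Y|_M^2+\tau K,\\
\mathsf{Out}&=\mathbb E\mathbf 1_O\big[|X-Y|^2-\psi(Y)\big],\\
\mathsf{Pen}&=\tau\,\mathrm{kl}(s\|\varepsilon_i)+\tau s\,\mathrm{KL}\big(\mathrm{Law}(X\mid O)\,\|\,Q_i\big).
\end{aligned}$$
The terms $\int\psi_i\,d\beta$ average to $L$ for every $\beta$, so they cancel in comparisons.

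By Lemmas 4 and 5(c), both $\int\psi\,d\beta_\tau$ and $\frac14\int|\nabla\psi|^2d\beta_\tau$ are at most $S_\tau(\alpha_i,\beta_\tau)\le CD^2$. Since $\nabla\psi$ is $2\rho$-Lipschitz, every $\nu\in\mathcal P_2$ satisfies
$$\max\Big\{\int\psi\,d\nu,\ \int|\nabla\psi|^2d\nu\Big\}\le C\big(D^2+W_2^2(\nu,\beta_\tau)\big).\tag{12}$$

**Step 4: comparison with a competitor that discards the outliers.** By (3) and Lemma 2,
$$\mathsf{In}\ge\rho^{-1}(1-s)S_\tau(\beta_\tau,\hat\beta^I)\ge cW^2-Cs(1+W^2).$$
By (12) and Lemma 2,
$$\mathsf{Out}\ge u-CsD^2-C\omega(s)(1+W^2).$$
The weighted sum of $\mathsf{In}+\mathsf{Out}+\mathsf{Pen}$ is at most $2\tau\varepsilon$. Use (11) and the concavity of $\omega$, and choose $s_0$ small enough to absorb $C\omega(\bar s)W^2$. We obtain
$$cW^2+\bar u+\tau\bar s\log\frac{\bar s}{e\varepsilon}\le2\tau\varepsilon+C\bar sD^2+C\omega(\bar s).$$

The inequality $t\log\frac t{eb}\ge-b$ with $b=\varepsilon$ gives $\omega(\bar s)\le\bar s\lambda+\varepsilon$. Put
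$$a=C_1(D^2+\lambda)/\tau,\qquad\varepsilon'=\varepsilon e^a,$$
where $C_1\ge1$ is large enough that the right side above is at most $C\tau\varepsilon+\tau a\bar s$. The same elementary inequality with $b=e\varepsilon'$ gives $\bar s(\log\frac{\bar s}{e\varepsilon}-a)\ge\bar s-e\varepsilon'$. Therefore
$$W^2+\bar u+\tau\bar s\le C\tau\varepsilon',\qquad\omega(\bar s)\le C\varepsilon'\lambda.\tag{13}$$
For large $\tau_0$ and small $c$ we have $a\le\lambda/4$. For small $\varepsilon_0$ it follows that $W\le\sqrt\tau$.

**Step 5: comparison with a competitor that keeps the outliers.** Fix $i$. Let $U$ be the optimal map from $\beta_\tau$ to $\hat\beta$ for the cost $|\cdot|_M^2$. Passing to the coordinates $M^{1/2}y$ shows that $U$ is affine, and that its linear part $N$ makes $MN$ symmetric and positive semidefinite.

Extend the probability space so that $Y=U(Y^\circ)$ with $Y^\circ\sim\beta_\tau$. Put $\xi=Y^\circ-Y$. Then
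$$\rho^{-1}W^2\le\mathbb E|\xi|_M^2\le\rho W^2 .$$
By the symmetry of $MN$, we can write $M\xi=\nabla q(Y^\circ)$, where $q$ is quadratic, has mean zero under $\beta_\tau$, and has Hessian $B=M-MN$.

The Gaussian Poincaré inequality gives $\|q\|_{L^2(\beta_\tau)}\le CW$. Also $\|B\|_F^2\le\rho\,\mathbb E|M\xi|^2\le CW^2$. Since $M-B\succeq0$, it follows that $M-B\succeq(1-CW)_+M$. Expanding the square gives the exact identity
$$|Z-Y|_M^2=|\xi|_M^2+2q(Z)-2q(Y^\circ)+|Z-Y^\circ|^2_{M-B}.\tag{14}$$
Lemma 3 gives
$$\begin{gathered}
\mathbb E\mathbf 1_O|\xi|^2\le C\omega(s)W^2,\qquad|\mathbb E\mathbf 1_Iq(Y^\circ)|=|\mathbb E\mathbf 1_Oq(Y^\circ)|\le C\omega(s)W,\\
|\mathbb E\mathbf 1_Iq(Z)|\le CW(\sqrt K+K).
\end{gathered}\tag{15}$$

Our competitor has second marginal $\beta_\tau$, realized by $Y^\circ$. It keeps the event $O$ and keeps $X$ on $O$, so $\mathsf{Pen}$ is unchanged. On $I$ it replaces $Z$ by a new variable $Z'$, at the cost
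$$H(Z')=\mathbb E\mathbf 1_I|Z'-Y^\circ|_M^2+\tau(1-s)\,\mathrm{KL}\big(\mathrm{Law}(Z'\mid I)\,\|\,\beta_\tau\big).$$
Let $H^\ast=\inf_{Z'}H(Z')$. Choosing $\mathrm{Law}(Z'\mid I)=\beta_\tau$ and using (2) gives $0\le H^\ast\le2\rho^2s$. Let $\mathsf{Out}^\circ$ be $\mathsf{Out}$ with $Y^\circ$ in place of $Y$. Minimality of $\hat\beta$ gives
$$\sum_iw_i(\mathsf{In}_i-H_i^\ast)\le\sum_iw_i(\mathsf{Out}_i^\circ-\mathsf{Out}_i).\tag{16}$$

For the left side, use (14), (15) and $CW\sqrt K\le W^2/(2\rho)+C'K$. These give
$$\mathsf{In}\ge\frac{W^2}{2\rho}-C\omega(s)(W+W^2)+(1-CW)_+\,\mathbb E\mathbf 1_I|Z-Y^\circ|_M^2+\Big(1-\frac{C(1+W)}\tau\Big)\tau K .$$
The last coefficient is nonnegative because $W\le\sqrt\tau$ and $\tau_0$ is large. So the last two terms together are at least $(1-CW-C/\tau)_+H(Z)$. This is at least $H^\ast-Cs(W+1/\tau)$. Hence
$$\mathsf{In}-H^\ast\ge\frac{W^2}{2\rho}-C\omega(s)(W+W^2)-\frac{Cs}\tau .$$

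For the right side of (16), use $\nabla^2\psi\preceq2\,\mathsf{Id}$, followed by Cauchy–Schwarz, (12), (2) and (15):
$$\begin{aligned}
\mathsf{Out}^\circ-\mathsf{Out}&\le\mathbb E\mathbf 1_O\big[(2|X-Y|+|\nabla\psi(Y^\circ)|)\,|\xi|+2|\xi|^2\big]\\
&\le C\big(u+sD^2+\omega(s)\big)^{1/2}\omega(s)^{1/2}W+C\omega(s)W^2 .
\end{aligned}$$

Insert both estimates in (16). By Cauchy–Schwarz, the concavity of $\omega$ and the smallness of $s_0$,
$$W^2\le C\big(\bar u+\bar sD^2+\omega(\bar s)\big)^{1/2}\omega(\bar s)^{1/2}W+C\bar s/\tau .$$
Now apply (13), $\tau+D^2+\lambda\le\tau e^a$ and $\sqrt{\varepsilon'/\tau}\le\varepsilon'+1/\tau$:
$$W\le C\varepsilon'\sqrt{\lambda(\tau+D^2+\lambda)}+C\sqrt{\varepsilon'/\tau}\le C\varepsilon\sqrt{\tau\lambda}\,e^{2a}+\frac C\tau .$$
If $\tau\ge\lambda$, then $e^{2a}\le Ce^{C\chi}$. If $\tau<\lambda$, then $a\le\lambda/4$ bounds the first term by $C\lambda\sqrt\varepsilon\le C/\tau$. Since $D\ge1$, this proves (a). ∎

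### C.2 Lower bound

It suffices to treat $d=1$. In higher dimension, take the product of every measure with a standard Gaussian. Projection on the first coordinate cannot increase objective (4) or (5), so the product of a one-dimensional minimizer with that Gaussian is a minimizer.

Write $\gamma=\mathcal N(0,1)$. Each example has two equally weighted inputs.

**Relaxation bias.** Take $\alpha_1=\mathcal N(-D/2,1)$ and $\alpha_2=\mathcal N(D/2,2)$, without contamination. The spread is at most $D$, and $\beta^\star$ has mean zero. In (5), the means separate from the variances. An input $\mathcal N(a,A)$ contributes $\frac\tau{\tau+2A}(a-b)^2$ to the cost of the mean $b$. The optimal mean is therefore $b=-D/(2\tau+6)$, so
$$R(\tau)\ge cD/(1+\tau).\tag{17}$$

**Breakdown.** From now on, take $\alpha_1=\mathcal N(-D,1)$ and $\alpha_2=\mathcal N(D,1)$, so that $\beta^\star=\gamma$. By (3), $L/\tau\ge D^2/(\tau+2)\ge\chi/2$. If $\chi\ge2\lambda$, Theorem 1 gives $R(\tau)=\infty$.

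**Contamination bias.** Assume $\chi<2\lambda$. We show that $R(\tau)\ge c\varepsilon\sqrt{\tau\lambda}\,e^{\chi/25}$. Note that $\varepsilon e^{\chi/25}\le\varepsilon^{23/25}$. If $\tau\le C_2\lambda$, the claim follows from (17). So assume $\tau>C_2\lambda$, with $C_2$ large.

Set $\varepsilon_1=0$, $\varepsilon_2=\varepsilon$ and $Q_2=\delta_z$, where $z=-\sqrt\tau$. Put $r=D+\sqrt\tau$. Let $\hat\beta=\mathcal N(b,\sigma^2)$ be a minimizer and $W=W_2(\hat\beta,\gamma)$. We may assume $W\le r/20$, since otherwise the claim holds. Let $\nu_1,\nu_2$ be the optimal relaxed marginals, and put $s=\nu_2(\{z\})$.

*The outlier is amplified.* Mix the optimal coupling for the second input with $\delta_z\otimes\hat\beta$. The derivative of the cost at mixing weight zero is nonnegative. This forces $s>0$ and
$$W_2^2(\delta_z,\hat\beta)+\tau\log(s/\varepsilon)-S_\tau(\tilde\alpha_2,\hat\beta)\ge0 .$$
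We have $W_2^2(\delta_z,\hat\beta)\le2(\tau+1)+2W^2$. If $s\le1/20$, then (7), (3) and Lemma 2 with $\rho=1$ give
$$S_\tau(\tilde\alpha_2,\hat\beta)\ge\tfrac18W_2^2(\alpha_2,\hat\beta)-1\ge D^2/16-W^2/8-1 .$$
Since $W^2\le(D^2+\tau)/200$, we get $\tau\log(s/\varepsilon)\ge D^2/25-3\tau$. Thus
$$s\ge s_1:=e^{-3}\varepsilon e^{\chi/25}.\tag{18}$$
This also holds when $s>1/20$, because $s_1\le e^{-3}<1/20$.

*The inliers barely move.* Put $\nu_1'=\alpha_1$ and $\nu_2'=(1-s)\alpha_2+s\delta_z$, and let $\eta_i=W_2(\nu_i,\nu_i')$. Replacing $\nu_i$ by $\nu_i'$ removes the inlier KL term. By (1) and the convexity of $W_2^2$, that term is at least $\eta_i^2/2$. Optimality gives
$$\tau\eta_i^2/2\le2\eta_iW_2(\nu_i,\hat\beta)+\eta_i^2 .$$
Also $W_2^2(\nu_i,\hat\beta)\le2(D^2+2\tau\varepsilon)$. Hence $\eta_i\le C\eta$, where $\eta=D/\tau+\varepsilon$.

*The barycenter moves.* Let $\mathrm{mc}(\nu)$ be the maximum of $\mathbb E[XG]$ over couplings of $X\sim\nu$ and $G\sim\gamma$. Since $\hat\beta$ minimizes $\sum_iW_2^2(\nu_i,\cdot)$ over $\mathcal G$,
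$$b=\tfrac12\sum_i\int x\,d\nu_i,\qquad\sigma=\tfrac12\sum_i\mathrm{mc}(\nu_i).$$
The mean and $\mathrm{mc}$ are both $1$-Lipschitz for $W_2$. The first formula therefore gives $|b|\ge sr/2-C\eta$.

For $s\le1/2$ we use the second formula. By translation and reflection, $\mathrm{mc}(\nu_2')=\mathrm{mc}((1-s)\gamma+s\delta_r)$. Let $O$ be the upper tail event of $G$ with probability $s$, and set $X=r$ on $O$. Conditionally on its complement $I$, couple $X\sim\gamma$ optimally with $G$. By (2) and Lemma 3(b),
$$\mathbb E\mathbf 1_IXG=\tfrac12\,\mathbb E\mathbf 1_I\big[X^2+G^2-(X-G)^2\big]\ge1-C\omega(s).$$
Standard Gaussian tail bounds give $\mathbb E\mathbf 1_OG\ge cs\sqrt{\log(e/s)}$. Therefore
$$\sigma-1\ge crs\sqrt{\log(e/s)}-C\omega(s)-C\eta .$$
By (18), $\log(e/s)\le\lambda+4$, while $r^2\ge C_2\lambda$. So the first term absorbs the second when $C_2$ is large.

Using the bound on $|b|$ when $s>1/2$, we have in all cases
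$$W\ge crs\sqrt{\log(e/s)}-C\eta .$$
The function $s\sqrt{\log(e/s)}$ is increasing, and $\log(e/s_1)\ge\lambda/2$. Hence
$$W\ge c\varepsilon\sqrt{\tau\lambda}\,e^{\chi/25}-C\varepsilon-CD/\tau .$$
For small $\varepsilon_0$, the first term absorbs $C\varepsilon$. Adding a multiple of (17) proves (b).

**Proof of (c).** At the stated $\tau$ we have $\chi\le1$, and (a) gives the upper bound. For the lower bound, (17) suffices when $\tau<1$. When $\tau\ge1$, apply (b) together with
$$\sqrt\tau\,e^{c\chi}\ge c'D,\qquad D/\tau+\varepsilon\sqrt{\tau\lambda}\ge(\varepsilon^2\lambda D)^{1/3}.\qquad∎$$

## D Proofs for Proposition 1 and Theorem 3

### D.1 Proof for Proposition 1

The Gibbs variational formula gives
$$F=\min_s\Big\{\sum_ks_kS_\tau(\nu_k,\beta)+\tau\,\mathrm{KL}(s\|p)\Big\},\tag{19}$$
where $s$ ranges over probability vectors. Taking the label independent of $Y$ in Lemma 1 shows that $S_\tau(\alpha,\beta)\le F$.

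Conversely, take an optimal labelled coupling and put $\beta^k=\mathrm{Law}(Y\mid J=k)$. Then
$$S_\tau(\alpha,\beta)\ge\sum_ks_kS_\tau(\nu_k,\beta^k)+\tau\,\mathrm{KL}(s\|p).$$
By (2) and the Lipschitz property,
$$\sqrt{S_\tau(\nu_k,\beta)}\le\sqrt{S_\tau(\nu_k,\beta^k)}+\sigma\sqrt{2\log(1/s_k)}.$$
Insert this $s$ in (19). Minkowski's inequality and $\sum_ks_k\log(1/s_k)\le\log m$ finish the proof. ∎

### D.2 Proof for Theorem 3

Constants in this subsection are absolute.

**(a)** Put $a_i(\beta)=W_2(\alpha_i,\beta)$ and $b_i(\beta)=\sqrt{S_\tau(Q_i,\beta)}$. Both are $1$-Lipschitz. Define
$$F_i=-\tau\log\big((1-\varepsilon_i)e^{-a_i^2/\tau}+\varepsilon_ie^{-b_i^2/\tau}\big),\qquad\bar F=\sum_iw_iF_i .$$
Let $t=\tau/(\tau+2\sigma^2)$. By (3) and (19), replacing $a_i^2$ by $S_\tau(\alpha_i,\cdot)$ changes $F_i$ by a factor in $[t,1]$. Proposition 1 then gives, on $\mathcal B$,
$$\sqrt{tF_i}-2\sigma\le\sqrt{S_\tau(\tilde\alpha_i,\cdot)}\le\sqrt{F_i}.$$
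Minkowski's inequality and minimality give $\sqrt{t\bar F(\hat\beta)}\le\sqrt{\bar F(\beta^\star)}+2\sigma$. We have $\bar F(\beta^\star)\le D^2+2\tau\varepsilon\le2D^2$ and $\sigma\le D$. Therefore
$$\bar F(\hat\beta)\le\bar F(\beta^\star)+C\sigma D\le CD^2.\tag{20}$$

Let $W=W_2(\hat\beta,\beta^\star)$. Since $a_i(\hat\beta)\ge(W-D)_+$, Jensen's inequality gives
$$\bar F(\hat\beta)\ge-D^2\log\big(e^{-(W-D)_+^2/D^2}+\varepsilon\big).$$
For small $\varepsilon_0$, this and (20) imply $W\le CD$. So at both $\hat\beta$ and $\beta^\star$, the pair $(a_i,b_i)$ lies in the convex region
$$0\le a\le CD,\qquad b\ge(\Gamma-CD)_+ .$$

Write $F_i=a_i^2-\tau\log(1-\varepsilon_i)-g_i(a_i,b_i)$, where
$$g_i(a,b)=\tau\log\Big(1+\frac{\varepsilon_i}{1-\varepsilon_i}\,e^{(a^2-b^2)/\tau}\Big).$$
On the region above,
$$|\nabla g_i|\le4\varepsilon_i(a+b)\,e^{(a^2-b^2)/D^2}\le C\varepsilon_iD\,e^{-\Gamma^2/(4D^2)}.$$
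Combining this with (6) and (20) gives
$$\kappa W^2\le C\varepsilon D\,e^{-\Gamma^2/(4D^2)}\,W+C\sigma D,$$
which proves (a).

**(b)** Take weights $1-2\varepsilon$ and $2\varepsilon$, and levels $\varepsilon_1=0$ and $\varepsilon_2=1/2$. Let
$$\alpha_1=\mathcal N(0,\mathsf{Id}),\qquad\alpha_2=\mathcal N(\pm De_1,\mathsf{Id}),\qquad Q_2=\mathcal N(\mp De_1,\mathsf{Id}).$$
Both choices of sign have spread at most $D$ and produce the same observations. Their barycenters $\mathcal N(\pm2\varepsilon De_1,\mathsf{Id})$ are at distance $4\varepsilon D$. ∎

## E Proof for Theorem 4

For a Gaussian $\mu$, let $m$ and $\Sigma$ be its mean and covariance in coordinates where $\alpha_i$ is standard. Put $\Delta_i(\mu)=|m|+\|\Sigma-\mathsf{Id}\|_F$. We use the following known comparison [3, 9]: there are absolute constants $c,C$ such that
$$\mathrm{TV}(\mu,\alpha_i)\le c\quad\Longrightarrow\quad\Delta_i(\mu)\le C\,\mathrm{TV}(\mu,\alpha_i).\tag{21}$$
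Also $W_2(\mu,\alpha_i)\le\sqrt\rho\,\Delta_i(\mu)$.

Let $(\check\beta,\check\mu_i)$ solve (5). Put $k=D^2/\tau+2\varepsilon$, which is small when $C_0$ is large and $\varepsilon_0$ is small.

**Step 1: localization.** Comparison with $(\beta^\star,\alpha_i)$ bounds the optimal value by $\tau k$. So for some $j$,
$$W_2^2(\check\mu_j,\check\beta)+\tau\,\mathrm{KL}(\check\mu_j\|\tilde\alpha_j)\le\tau k .$$
Pinsker's inequality and (21) give $W_2(\check\mu_j,\alpha_j)\le C$. Since $\tau k\ge D^2\ge1$, the triangle inequality gives $W_2(\alpha_i,\check\beta)\le C\sqrt{\tau k}$ for every $i$.

Now compare each $\check\mu_i$ with $\alpha_i$, keeping $\check\beta$ fixed. This gives
$$W_2^2(\check\mu_i,\check\beta)+\tau\,\mathrm{KL}(\check\mu_i\|\tilde\alpha_i)\le C\tau k.\tag{22}$$
By Pinsker's inequality and (21) again, $\Delta_i(\check\mu_i)\le C\sqrt k$ for every $i$.

**Step 2: stationarity.** Fix $i$ and write $\mu=\check\mu_i$, $\alpha=\alpha_i$ and $\Delta=\Delta_i(\mu)$. We may assume $\Delta>0$. Put $g=d\mu/d\alpha$ and $p=\log g-\mathrm{KL}(\mu\|\alpha)$.

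The variances of $\log g$ under $\mu$ and under $\alpha$ are, respectively,
$$\tfrac12\|\Sigma-\mathsf{Id}\|_F^2+m^\top\Sigma m,\qquad\tfrac12\|\Sigma^{-1}-\mathsf{Id}\|_F^2+|\Sigma^{-1}m|^2 .$$
Its mean under either measure is $O(\Delta^2)$. Since $\Delta$ is small, $\|p\|_{L^2(\mu)}\asymp\Delta$. Moreover, $p$ and $\log g$ have $L^2(\alpha)$ norm at most $C\Delta$. Lemma 3(a) gives
$$\|pg\|_{L^r(\alpha)}\le\|p\|_{L^{2r}(\alpha)}\|g\|_{L^{2r}(\alpha)}\le Cr\Delta\qquad(2\le r\le c/\Delta).\tag{23}$$

Write the absolutely continuous part of $\tilde\alpha_i$ as $(1-\varepsilon_i)e^f\alpha$. Then $f\ge0$ and $\int(e^f-1)\,d\alpha\le2\varepsilon$. For $r'=r/(r-1)\in(1,2]$ we have $f^{r'}\le2(e^f-1)$, so
$$\|f\|_{L^{r'}(\alpha)}\le(4\varepsilon)^{1-1/r}.\tag{24}$$

For small $|t|$, the probability measure $\mu_t\propto e^{tp}\mu$ is Gaussian, and
$$\mathrm{KL}(\mu_t\|\tilde\alpha_i)=\mathrm{KL}(\mu_t\|\alpha)-\int f\,d\mu_t-\log(1-\varepsilon_i).$$
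Its derivative at zero is $\int p^2d\mu-\int fpg\,d\alpha$. Differentiation under the integral is justified by Lemma 3(a) and $f\in L^2(\alpha)$.

By (1), $W_2(\mu_t,\mu)\le C|t|\Delta+o(t)$. By (22), the transport term in (5) therefore changes by at most $C\sqrt{\tau k}\,|t|\Delta+o(t)$. Minimality, Hölder's inequality, (23) and (24) yield
$$c\Delta^2\le\int p^2d\mu\le Cr\varepsilon^{1-1/r}\Delta+C\sqrt{k/\tau}\,\Delta .$$
Since $\sqrt{k/\tau}\le C(D/\tau+\varepsilon)$, we obtain
$$\Delta\le Cr\varepsilon^{1-1/r}+CD/\tau\qquad(2\le r\le c/\Delta).\tag{25}$$

**Step 3: conclusion.** If $\Delta\le c/\lambda$, take $r=\lambda$ in (25) to get $\Delta\le C(\varepsilon\lambda+D/\tau)$. Otherwise take $r=2$. For small $\varepsilon_0$, the resulting term $C\sqrt\varepsilon$ is at most $c/(2\lambda)<\Delta/2$, so $\Delta\le CD/\tau$.

In both cases $W_2(\check\mu_i,\alpha_i)\le C(\varepsilon\lambda+D/\tau)$ for every $i$. Since $\check\beta$ is the Wasserstein barycenter of the $\check\mu_i$, Lemma 5(b) proves the upper bound.

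**Lower bound.** The example giving (17) also applies to (5), so $\check R(\tau)\ge cD/\tau$.

For the other term, take $n=d=1$ and $\alpha_1=\gamma$. Let $A=\{|x|>t\}$ have $\gamma(A)=\varepsilon/(1-\varepsilon)$, and let $Q_1$ be $\gamma$ conditioned on $A$. Then $\tilde\alpha_1=(1-\varepsilon)(1+\mathbf 1_A)\gamma$.

For every $\tau$, a hybrid barycenter $\mu=\mathcal N(m,\sigma^2)$ is a minimizer of $\mathrm{KL}(\mu\|\gamma)-\mu(A)\log2$. The upper bound with $\tau\to\infty$ gives $|m|+|\sigma-1|\le C\varepsilon\lambda$. Let $\phi$ be the standard Gaussian density. Since $t^2\asymp\lambda$, stationarity in $\sigma$ gives
$$\sigma-\frac1\sigma=\log2\,\sum_\pm\frac{t\pm m}{\sigma^2}\,\phi\Big(\frac{t\pm m}\sigma\Big)\asymp t\phi(t)\asymp\varepsilon\lambda .$$
Hence $W_2(\mu,\gamma)\ge c\varepsilon\lambda$. The example extends to every dimension as in Appendix C.2. ∎
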